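# A SHORT PROOF OF THE REGULAR REPRESENTATION OF THE PSEUDOSPECTRAL ABSCISSA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a complex matrix whose rightmost eigenvalues are nonderogatory. Burke, Lewis, and Overton proved that, for each small $\epsilon>0$, the $\epsilon$-pseudospectral abscissa is, near $A$, a maximum of finitely many smooth functions with linearly independent gradients. We give a short, self-contained proof. After a change of scale, the part of the pseudospectrum near a nonderogatory eigenvalue is described by one polynomial inequality, which reduces to that of the unit disk at $A$ and $\epsilon=0$. The implicit function theorem then produces the rightmost point. The proof needs no differentiability of singular values, no convexity, and no sensitivity theory for nonlinear programs. It also shows that the functions are real-analytic on a ball about $A$ of radius proportional to $\epsilon$, and an example shows that this order cannot be improved in general.

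**Key words.** pseudospectrum, pseudospectral abscissa, nonderogatory eigenvalue, subdifferential regularity, implicit function theorem

**AMS subject classifications.** Primary, 15A18; Secondary, 49J52, 90C30

## 1. Introduction.

The $\epsilon$-pseudospectral abscissa $\alpha_\epsilon(A)$ is the largest real part that an eigenvalue can have when the matrix $A$ is perturbed by at most $\epsilon$ in norm. It is negative exactly when stability survives all such perturbations. To minimize it by local methods, one needs to know how it varies with the matrix.

The main theorem of Burke, Lewis, and Overton [2, Thm. 8.2 and Cor. 8.3] answers this question when $A$ has $s$ distinct rightmost eigenvalues, each of geometric multiplicity one. For every small $\epsilon>0$, the function $\alpha_\epsilon$ is then, near $A$, the maximum of $s$ smooth functions with linearly independent gradients. In particular it is locally Lipschitz and subdifferentially regular there.

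We reprove this theorem in full. The difficulty is that the pseudospectrum near an eigenvalue $\lambda$ collapses to a point as $\epsilon\downarrow0$, and its defining equation degenerates. If $\lambda$ is nonderogatory, with algebraic multiplicity $m$, the substitution

$$z=\lambda+tw,\qquad Z=A+t^mE,\qquad \epsilon=t^m/\kappa$$

removes the degeneracy. For a suitable constant $\kappa>0$, it turns the condition that $z$ lie in the $\epsilon$-pseudospectrum of $Z$ into a polynomial inequality in $(w,t,E)$. At $t=0$ this inequality reads

$$|w^m-\operatorname{tr}(NE)|^2\le1,$$

where $N$ is a nonzero multiple of the adjugate of $\lambda I-A$. For $E=0$ we have the unit disk, whose rightmost point moves analytically under perturbation. The gradients can be read off from the same formula, and they are independent because $AN=\lambda N$.

Section 2 fixes notation, and section 3 compares the argument with earlier work. Section 4 contains two elementary lemmas about disks, and section 5 carries out the substitution. In section 6 we deduce the theorem (Theorem 6.1) and its corollaries, and show that the neighborhood of smoothness must in general shrink with $\epsilon$.

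## 2. Notation.

We regard the space $\mathbf M^n$ of $n\times n$ complex matrices as a real Euclidean space, with $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$. The singular values of $X$ are $\sigma_1(X)\ge\dots\ge\sigma_n(X)$, and $\|X\|=\sigma_1(X)$. For $\epsilon\ge0$, the *pseudospectrum* $\Lambda_\epsilon(Z)$ consists of the eigenvalues of all matrices $X$ with $\|X-Z\|\le\epsilon$. Equivalently (see [14]),

$$\Lambda_\epsilon(Z)=\{z\in\mathbf C:\sigma_n(zI-Z)\le\epsilon\}.$$

This set is compact and nonempty. We write $\alpha_\epsilon(Z)=\max\{\operatorname{Re}z:z\in\Lambda_\epsilon(Z)\}$, and $\alpha=\alpha_0$.

The matrix $A\in\mathbf M^n$ is fixed. Its distinct eigenvalues are $\lambda_1,\dots,\lambda_k$, with algebraic multiplicities $m_1,\dots,m_k$. They are numbered so that $\lambda_1,\dots,\lambda_s$ are the *active* ones, those with real part $\alpha(A)$. An eigenvalue $\lambda$ is *nonderogatory* if $\lambda I-A$ has rank $n-1$.

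Fix $\delta>0$ so small that the disks $D_j=\{z:|z-\lambda_j|\le\delta\}$ are disjoint and $\operatorname{Re}\lambda_j+2\delta<\alpha(A)$ for $j>s$. Define

$$\gamma_j(Z,\epsilon)=\max\{\operatorname{Re}z:z\in\Lambda_\epsilon(Z)\cap D_j\},\tag{2.1}$$

assigning the value $\operatorname{Re}\lambda_j$ if the intersection is empty.

A *real polynomial* is a polynomial with real coefficients in the real and imaginary parts of its arguments. The adjugate satisfies $Y\operatorname{adj}Y=(\det Y)I$, and it is nonzero when $Y$ has rank $n-1$. Cofactor expansion gives

$$\det(Y-\tau E)=\det Y-\tau\operatorname{tr}\big((\operatorname{adj}Y)E\big)+\tau^2\cdot(\text{a polynomial in }Y,E,\tau).\tag{2.2}$$

When $n=1$, adjugates and empty products equal $1$.

Besides the continuity of eigenvalues and singular values, we use the *analytic implicit function theorem* [9]. Suppose $F(w,p)$ is real-analytic, $F(w_0,0)=0$, and the Jacobian of $F$ with respect to $w$ is invertible at $(w_0,0)$. Then there is a neighborhood of $w_0$ in which $F(\cdot,p)$ has exactly one zero for each small $p$, and this zero is a real-analytic function of $p$.

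## 3. Related ideas.

The proof in [2] has four stages.

1. Analytic perturbation theory shows that $\sigma_n^2(zI-A)$ is real-analytic near a nonderogatory eigenvalue.
2. The leading term of its Taylor series is computed, and its Hessian is shown to be positive definite on a punctured neighborhood. This gives strict convexity and a unique rightmost point.
3. A Lagrange multiplier sensitivity theorem gives smooth dependence on the matrix.
4. A limiting argument with singular vectors gives independence of the gradients.

We know of no other proof of the full statement. Here the four stages are replaced by one polynomial identity and one use of the implicit function theorem.

Several ingredients are borrowed. The functions (2.1) come from [2], as does the use of the two lowest coefficients of the characteristic polynomial of $(zI-A)^*(zI-A)$. The constant $\kappa$ is the one in [2, Thm. 7.4], which Karow [7] related to the Jordan form. Rescaling by a root of the perturbation parameter and cancelling a power of that root from a determinant is Lidskii's technique for eigenvalues [11, 12]. Karow [8] showed that suitably scaled pseudospectral components converge to limit sets; see also [4]. Applying the implicit function theorem to the optimality conditions at a rightmost point is standard when nondegeneracy is assumed, as in [1].

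What we add is to rescale the matrix together with $z$ and $\epsilon$, and to work with the defining polynomial itself. The limit $\epsilon=0$ then becomes a regular point of the problem, and nondegeneracy has to be checked only for a circle.

Among later results, convexity and Lipschitz dependence of small pseudospectra near a nonderogatory matrix are proved in [3]. Gürbüzbalaban and Overton [6], settling a conjecture of Lewis and Pang [10], showed that $\alpha_\epsilon$ is locally Lipschitz at every matrix when $\epsilon>0$. These properties do not by themselves give a representation by smooth functions. No result discussed in this section is used below.

## 4. Disks.

We begin by confining the pseudospectrum to small disks about the eigenvalues.

**LEMMA 4.1 (localization).** *There is a constant $C$ such that, whenever $\epsilon\ge0$ and $\rho=\epsilon+\|Z-A\|$ is small enough, the set $\Lambda_\epsilon(Z)$ lies in $D_1\cup\dots\cup D_k$, meets every $D_j$, and satisfies*

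$$|z-\lambda_j|^{m_j}\le C\rho\qquad\text{for all }z\in\Lambda_\epsilon(Z)\cap D_j.\tag{4.1}$$

*Proof.* Let $\rho\le1$ and $z\in\Lambda_\epsilon(Z)$. Then $z$ is an eigenvalue of a matrix within distance $\rho$ of $A$, so $\sigma_n(zI-A)\le\rho$ and $\|zI-A\|\le2\|A\|+1$. Hence

$$\prod_{j=1}^k|z-\lambda_j|^{m_j}=|\det(zI-A)|\le(2\|A\|+1)^{n-1}\rho.$$

If $z$ lies in none of the disks, the left side exceeds $\delta^n$, which is impossible for small $\rho$. If $z\in D_j$, the left side is at least $\delta^{n-m_j}|z-\lambda_j|^{m_j}$, which gives (4.1). Finally, each $D_j$ contains an eigenvalue of $Z$ when $Z$ is close to $A$. ∎

The second lemma concerns the rightmost point of a perturbed disk. We write $w=x+iy$ and denote partial derivatives by subscripts.

**LEMMA 4.2 (perturbed disk).** *Let $\varphi(w,p)$ be a real polynomial in $w\in\mathbf C$ and a vector $p$, with $\varphi(w,0)=|w|^{2m}-1$ for some integer $m\ge1$. Fix $R>1$, and let*

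$$K(p)=\{w:|w|\le R,\ \varphi(w,p)\le0\}.$$

*Then $\xi(p)=\max\{\operatorname{Re}w:w\in K(p)\}$ is defined and real-analytic near $p=0$, with*

$$\xi(0)=1,\qquad\nabla\xi(0)=-\frac1{2m}\nabla_p\varphi(1,0).$$

*Proof.* Each point of the open unit disk belongs to the compact set $K(p)$ for all small $p$. So $K(p)$ has a rightmost point for small $p$. Choose any one, $w(p)$, and note that $\liminf_{p\to0}\operatorname{Re}w(p)\ge1$. Every cluster point of $w(p)$ as $p\to0$ satisfies $\varphi(w,0)\le0$, that is, $|w|\le1$. Therefore $w(p)\to1$.

In particular $|w(p)|<R$ for small $p$, and then $w(p)$ solves

$$\varphi=0,\qquad\varphi_y=0.\tag{4.2}$$

Indeed, if $\varphi<0$ at $w(p)$, we could move to the right within $K(p)$. If $\varphi=0$ and $\varphi_y\ne0$, a small vertical move would make $\varphi<0$, and we could again move to the right.

At $(w,p)=(1,0)$ the system (4.2) holds, and its Jacobian with respect to $(x,y)$ is $2mI$. By the implicit function theorem, it has a unique solution near $1$ for small $p$, real-analytic in $p$. That solution must be $w(p)$, so $\xi=\operatorname{Re}w(\cdot)$ is real-analytic. Differentiating $\varphi(w(p),p)=0$ at $p=0$, where $\varphi_x=2m$ and $\varphi_y=0$, gives the gradient. ∎

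## 5. Rescaling near an eigenvalue.

Let $\lambda=\lambda_j$ be a nonderogatory eigenvalue of $A$, and put $m=m_j$ and $B=\lambda I-A$. Write $\det(zI-A)=(z-\lambda)^mq(z)$, so that $q(\lambda)\ne0$, and set

$$b=\sigma_1(B)\cdots\sigma_{n-1}(B),\qquad\kappa=\frac b{|q(\lambda)|},\qquad N=\frac{\operatorname{adj}B}{q(\lambda)}.$$

Because $B$ has rank $n-1$, we have $b>0$ and

$$N\ne0,\qquad AN=\lambda N.\tag{5.1}$$

**PROPOSITION 5.1 (rescaled abscissa).** *For a nonderogatory eigenvalue $\lambda=\lambda_j$, there is a function $\xi$, real-analytic near $(0,0)\in\mathbf R\times\mathbf M^n$, such that $\xi(0,0)=1$, $\nabla_E\xi(0,0)=N^*/m$, and*

$$\gamma_j(A+t^mE,\ t^m/\kappa)=\operatorname{Re}\lambda+t\,\xi(t,E)$$

*for all $(t,E)$ near $(0,0)$ with $t>0$.*

*Proof.* The determinant $\det(X^*X-\epsilon^2I)$ is a real polynomial in $X$ and $\epsilon^2$, and it equals $|\det X|^2$ at $\epsilon=0$. Hence

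$$\prod_{l=1}^n\big(\sigma_l(X)^2-\epsilon^2\big)=|\det X|^2-\epsilon^2h(X,\epsilon)\tag{5.2}$$

for a real polynomial $h$. Taking $X=B$ and comparing coefficients of $\epsilon^2$ shows that $h(B,0)=b^2$.

For real $t$, substitute

$$z=\lambda+tw,\qquad Z=A+t^mE,\qquad\epsilon=t^m/\kappa,\qquad X=zI-Z=B+twI-t^mE.$$

Since $\det(B+twI)=t^mw^mq(\lambda+tw)$, formula (2.2) with $\tau=t^m$ gives

$$\det X=t^mq(\lambda)\,P(w,t,E),\qquad P(w,0,E)=w^m-\operatorname{tr}(NE),$$

where $P$ is a polynomial. As $\epsilon=t^m|q(\lambda)|/b$, identity (5.2) becomes

$$\prod_{l=1}^n\big(\sigma_l(X)^2-\epsilon^2\big)=t^{2m}|q(\lambda)|^2\,\varphi(w,t,E),\qquad\varphi=|P|^2-\frac{h(X,\epsilon)}{b^2}.\tag{5.3}$$

Here $\varphi$ is a real polynomial in $(w,t,E)$, and

$$\varphi(w,0,E)=|w^m-\operatorname{tr}(NE)|^2-1.\tag{5.4}$$

Now let $\|E\|\le1$ and let $t>0$ be small. Then $\epsilon+\|Z-A\|\le(1+\kappa^{-1})t^m$. By (4.1), every point of $\Lambda_\epsilon(Z)\cap D_j$ has $|w|\le R$, for a constant $R>1$ independent of $t$ and $E$.

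As $t\downarrow0$ we have $z\to\lambda$, $X\to B$, and $\epsilon\to0$, uniformly for $|w|\le R$ and $\|E\|\le1$. So for small $t$, all these points $z$ lie in $D_j$, and the first $n-1$ factors of the product in (5.3) are positive. Thus $\sigma_n(X)\le\epsilon$ exactly when $\varphi\le0$, and

$$\Lambda_\epsilon(Z)\cap D_j=\{\lambda+tw:|w|\le R,\ \varphi(w,t,E)\le0\}.$$

Apply Lemma 4.2 (perturbed disk) with $p=(t,E)$. Its hypothesis holds by (5.4), which also gives $\nabla_E\varphi(1,0,0)=-2N^*$. ∎

## 6. Smoothness and regularity.

It remains to combine the contributions of the active eigenvalues. We write $\kappa_j$, $N_j$, and $\xi_j$ for the objects that section 5 attaches to $\lambda_j$.

**THEOREM 6.1 (regular representation).** *Suppose that the active eigenvalues $\lambda_1,\dots,\lambda_s$ of $A$ are nonderogatory. Then there is $\theta\in(0,1)$ for which the functions $\gamma_1,\dots,\gamma_s$ in (2.1) have the following properties.*

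(i) *Each $\gamma_j$ is continuous at $(A,0)$, with $\gamma_j(A,0)=\alpha(A)$, and*

$$\alpha_\epsilon(Z)=\max_{1\le j\le s}\gamma_j(Z,\epsilon)\qquad\text{whenever }0\le\epsilon<\theta\text{ and }\|Z-A\|<\theta.$$

(ii) *Each $\gamma_j$ is real-analytic on the open set*

$$W=\{(Z,\epsilon):0<\epsilon<\theta,\ \|Z-A\|<\theta\epsilon\}.$$

(iii) *At every point of $W$, the gradients $\nabla_Z\gamma_1,\dots,\nabla_Z\gamma_s$ are linearly independent.*

*Proof.* For small $\theta$, Lemma 4.1 (localization) shows that $\Lambda_\epsilon(Z)$ is covered by the disks $D_j$ and meets each of them. The disks with $j>s$ lie strictly to the left of those with $j\le s$, so they do not contribute to $\alpha_\epsilon(Z)$. Moreover, (4.1) gives $|\gamma_j(Z,\epsilon)-\alpha(A)|\le(C\rho)^{1/m_j}$ for $j\le s$. This proves (i).

For $j\le s$ and $(Z,\epsilon)\in W$, put

$$t_j=(\kappa_j\epsilon)^{1/m_j},\qquad E_j=\frac{Z-A}{\kappa_j\epsilon}.$$

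These are real-analytic functions of $(Z,\epsilon)$, and they are uniformly small on $W$ when $\theta$ is small. Proposition 5.1 (rescaled abscissa) therefore gives

$$\gamma_j(Z,\epsilon)=\alpha(A)+t_j\,\xi_j(t_j,E_j)\qquad\text{on }W,\tag{6.1}$$

which proves (ii).

By (5.1), the matrices $N_1,\dots,N_s$ are eigenvectors of the linear map $X\mapsto AX$ for distinct eigenvalues. They are therefore linearly independent, and so are the matrices $\nabla_E\xi_j(0,0)=N_j^*/m_j$. Linear independence is an open condition, so for small $\theta$ the matrices $\nabla_E\xi_j(t_j,E_j)$ are independent throughout $W$. By (6.1),

$$\nabla_Z\gamma_j(Z,\epsilon)=t_j^{1-m_j}\,\nabla_E\xi_j(t_j,E_j),$$

and (iii) follows. ∎

The set $W$ is a neighborhood of $(A,\epsilon)$ for every $\epsilon\in(0,\theta)$, so Theorem 6.1 contains [2, Thm. 8.2]. The two corollaries drawn from that theorem in [2] follow at once.

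**COROLLARY 6.2 (regularity).** *If the active eigenvalues of $A$ are nonderogatory and $0<\epsilon<\theta$, then $\alpha_\epsilon$ is locally Lipschitz and subdifferentially regular on the ball $\|Z-A\|<\theta\epsilon$.*

*Proof.* A maximum of finitely many continuously differentiable functions on an open set has both properties [5, Prop. 2.3.12]; see also [13]. ∎

**COROLLARY 6.3 (growth in $\epsilon$).** *Suppose that the active eigenvalues of $A$ are nonderogatory. Let $m=\max_{j\le s}m_j$ and $\kappa=\max\{\kappa_j:j\le s,\ m_j=m\}$. Then*

$$\alpha_\epsilon(A)-\alpha(A)\sim(\kappa\epsilon)^{1/m}\qquad\text{as }\epsilon\downarrow0.$$

*Proof.* Set $Z=A$ in (6.1), use $\xi_j(0,0)=1$, and take the maximum over $j\le s$. ∎

In the proof in [2], as here, the neighborhood of $A$ on which the functions $\gamma_j$ are smooth depends on $\epsilon$. This cannot be avoided, and the order of the radius $\theta\epsilon$ is in general the best possible.

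*Example 1 (size of the neighborhood).* For $0<\epsilon\le\frac12$, let

$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad Z=\begin{bmatrix}0&1\\-2\epsilon&0\end{bmatrix}.$$

Then $s=1$, $\|Z-A\|=2\epsilon$, and $\|Z\|=1$. For real $x$,

$$\sigma_2(xI-Z)=\frac{|\det(xI-Z)|}{\sigma_1(xI-Z)}\ge\frac{x^2+2\epsilon}{1+|x|}>\epsilon,$$

so $\Lambda_\epsilon(Z)$ misses the real axis. Since $Z$ is real, this set has a conjugate pair of rightmost points $x_0\pm iy_0$ with $y_0\ne0$. For real $\tau$ we have $\Lambda_\epsilon(e^{i\tau}Z)=e^{i\tau}\Lambda_\epsilon(Z)$, and so

$$\alpha_\epsilon(e^{i\tau}Z)\ge x_0\cos\tau+|y_0\sin\tau|,$$

with equality at $\tau=0$. Hence $\alpha_\epsilon$ is not differentiable at $Z$. It therefore cannot agree with a single smooth function on any ball about $A$ of radius greater than $2\epsilon$.
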